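# ON THE NECESSITY OF INTERIOR POINTS FOR LAGRANGIAN SADDLE-POINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1** This note concerns the converse of the saddle-point theorem of Hurwicz and Uzawa [7]. That theorem supplies multipliers for concave programs with values in complete metric linear spaces, under a regularity condition on the program and a condition on the ordering cones. It was meant to admit cones without interior points, and its authors examined the classical spaces one at a time. We ask instead which ordered spaces make the regularity condition sufficient by itself. The answer depends on something which plays no part in [7], the topology of the decision variable.

If the decision space may be any complete metric linear space, then closed spanning cones must have interior points, even when only continuous linear programs are admitted (Theorem 1). Neither separability nor local convexity is assumed.

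If the decision space is also locally pseudoconvex (a Banach space, for instance) and the constraint has a closed hypograph, interior points are no longer necessary. For constraints in the Orlicz space of an N-function, on [0,1] or on the positive integers, regularity then suffices exactly when the lower growth index of that function is infinite (Theorem 2). Thus it suffices in the space of sequences whose decreasing rearrangement is $O(1/\log n)$, although the positive orthant of that space has not even a quasi-interior point.

**1.2** All spaces are real. An *F-space* is a complete metric linear space. We write its metric as $|z-z'|$, where $|tz|\le |z|$ for $|t|\le1$. Let $\mathcal Y,\mathcal Z$ be F-spaces ordered by closed convex cones $P_y,P_z$. For a cone $P$, the continuous linear functionals non-negative on $P$ form the cone $P^*$. We say that $P$ *spans* if $P-P$ is the whole space.

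A *concave program* consists of a convex subset $X$ of a linear space $\mathcal X$, the decision space, and concave maps $f:X\to\mathcal Y$, $g:X\to\mathcal Z$. A point $x\in X$ is *feasible* if $g(x)\ge0$. A feasible $x_0$ is a *solution* if, for feasible $x$, $f(x)\ge f(x_0)$ implies $f(x)\le f(x_0)$. The Lagrangian has a *saddle-point* at $x_0$ if there are $y_0^*\in P_y^*$, $y_0^*\ne0$, and $z_0^*\in P_z^*$ such that¹

$$y_0^*[f(x)]+z_0^*[g(x)]\le y_0^*[f(x_0)]\qquad\text{for all }x\in X. \tag{1}$$

The regularity condition is²

(R) for every non-null $z^*\in P_z^*$ there is an $x\in X$ with $z^*[g(x)]>0$.

A program is *linear on* $\mathcal X$ if $X=\mathcal X$ and $f,g$ are continuous and linear. In that case (1) forces $y_0^*f+z_0^*g=0$.

**1.3** The theorem of [7] assumes that the cones have non-empty cores. By Baire's theorem, however, the core of a closed convex set in an F-space is its interior. The application to $\ell_p$ made in section 3.1 of that report is therefore not valid; the argument there needs an element bounded away from zero, and $\ell_p$ has none.

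An example of a familiar kind shows that the conclusion fails as well. Let $\mathcal Z=\ell_p$, $0<p<\infty$, and

$$X=\mathbb R,\qquad f(x)=x,\qquad g(x)=\big(2^{-n}(n^{-1}-x)\big)_{n\ge1}.$$

The solution is $x_0=0$, and (R) holds because all coordinates of $g(0)$ are positive. At $x=0$, (1) gives $z_0^*=0$, and at $x=1$ it is then false.

**1.4** Later work has followed two lines. The first strengthens the hypothesis on the program. One may require that $0$ be interior to $g(X)-P_z$, as in Robinson [14], or use the quasi-relative interior of Borwein and Lewis [1] together with further assumptions (see [3]).

The second line weakens the hypothesis on the cone. In a Banach space it is enough that the cone have interior relative to a closed subspace of finite codimension; these are the compactly epi-Lipschitzian cones [2]. The weakest condition of this kind known to us is sequential normal compactness at the origin [10]: every weak* null sequence in $P^*$ is norm null. The two notions can differ in non-separable spaces [5]. For Banach lattices the latter is the dual positive Schur property, examples of which are given by Wnuk [16]. None of the sequence spaces in Theorem 2 has it.

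The closest converse known to us is that of Ernst and Théra [4]. They show that an unbounded closed convex set in a Hilbert space can be separated from every disjoint closed convex set only if it has finite codimension and non-empty relative interior.

**1.5** For separable spaces Theorem 1 follows from a standard construction (2.4). The difficulty is the general case, where Theorem 2 shows that a counterexample with a locally convex or locally bounded decision space need not exist. We build the decision space from transfinite families which admit extremely rapid approximation by finitely many terms (2.5). Section 3 proves Theorem 2, and Section 4 gives some consequences.

## 2. A Converse Theorem on Lagrangian Saddle-Points.

**2.1** Call a closed convex cone $P\subseteq\mathcal Z$ *thick* if $P+F=\mathcal Z$ for some finite-dimensional subspace $F$. A cone with an interior point is thick.

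**Theorem 1.** *Let $P_y\ne\mathcal Y$ and $P_z$ be closed convex spanning cones in the F-spaces $\mathcal Y$ and $\mathcal Z$. The following are equivalent.*

(a) *Every concave program satisfying* (R) *has a saddle-point at each solution.*

(b) *Every linear program on an F-space satisfying* (R) *has a saddle-point at each solution.*

(c) *Both $P_y$ and $P_z$ have interior points.*

*If $\mathcal Y=\mathbb R$ with its usual order, and $P_z$ is any closed convex cone, then* (a) *and* (b) *are each equivalent to the thickness of $P_z$.*

**2.2 Sufficiency.** This direction is essentially due to Hurwicz [6]. We include it because its steps are needed later. Denote by $C(g)$ the convex cone generated by $g(X)-P_z$.

**Lemma 1.** *Let $f$ be real-valued, $x_0$ a solution, and $C(g)=\mathcal Z$. Then some non-negative linear functional $z_0^*$, possibly discontinuous, satisfies* (1) *with $y_0^*=1$.*

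*Proof.* Put
$$\sigma(z)=\inf\{\lambda^{-1}(f(x_0)-f(x)):\ \lambda>0,\ x\in X,\ g(x)\ge\lambda z\}.$$
Then $\sigma<+\infty$, and $\sigma(0)=0$ because $x_0$ is a solution. The function is positively homogeneous and, by concavity, subadditive. Hence it is finite. Take a linear $z_0^*\le\sigma$. We have $\sigma\le0$ on $-P_z$ and $\sigma(g(x))\le f(x_0)-f(x)$, which gives the assertion. ∎

**Lemma 2.** *Let $P$ be a thick cone in an F-space $\mathcal Z$.*

(i) *Every linear functional non-negative on $P$ is continuous.*

(ii) *If a convex cone $C\ne\mathcal Z$ contains $-P$, some non-null member of $P^*$ is non-positive on $C$.*

(iii) *If $P$ spans, it has an interior point.*

*Proof.* (i) Let $B_F$ be a compact ball of $F$. One of the closed sets $P+nB_F$ has interior, and the functional is bounded below on it.

(ii) Adjoin to $C$, one at a time, the lines through a basis of $F$. We obtain a convex cone $C_0\supseteq C$ and a vector $v$ with $C_0\ne\mathcal Z=C_0+\mathbb Rv$. Changing the sign of $v$ if necessary, we have $v\notin C_0$. Then $\sigma(z)=\inf\{t:z-tv\in C_0\}$ vanishes at $0$ and is finite and sublinear. A linear functional below $\sigma$ is non-positive on $C$ and is at most $-1$ at $-v$. It is continuous by (i).

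(iii) Choose $u\in P$ above each basis vector of $F$ and its negative. Then $\mathcal Z=\bigcup_n(P-nu)$, and Baire's theorem applies. ∎

Now assume (c), or, for a real objective, that $P_z$ is thick. Let $x_0$ be a solution and $X_0$ the feasible set. The cone generated by $f(X_0)-f(x_0)-P_y$ omits the non-empty set $P_y\setminus(-P_y)$. Lemma 2(ii) thus gives a non-null $y_0^*\in P_y^*$ such that $x_0$ maximizes $y_0^*f$ on $X_0$. By (R) and Lemma 2(ii), $C(g)=\mathcal Z$. Lemmas 1 and 2(i) yield (a). Plainly (a) implies (b).

**2.3 Necessity.** Call a set *total* for a family of functionals if no non-null member of the family vanishes on it. Without qualification, "total" refers to $P^*$.

**Proposition.** *Let $P$ be a closed convex cone, not thick, in an F-space $\mathcal Z$. There are an F-space $\mathcal X$, a continuous linear $T:\mathcal X\to\mathcal Z$, and a non-null continuous linear functional $\varphi$ on $\mathcal X$ such that*

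$$Tx\in P\ \text{ only for }x=0,\qquad\text{and}\qquad T(\ker\varphi)\text{ is total.} \tag{2}$$

*If $\mathcal Z$ has a countable total set, one may take $\mathcal X=\ell_2$.*

Grant this for the moment, and assume (b). If $P_y$ is not thick, apply the Proposition to it, and put $f(x,z)=Tx$, $g(x,z)=z$ on $\mathcal X\times\mathcal Z$. Condition (R) holds and the origin is a solution. But (1) gives $y_0^*T=0$, so $y_0^*=0$. Hence $P_y$ is thick, and by Lemma 2(iii) it has an interior point $u$.

If $P_z$ is not thick, apply the Proposition to it, and put $f(x)=\varphi(x)u$, $g=T$. Again (R) holds, and the origin is the only feasible point. By (1),
$$y_0^*(u)\varphi+z_0^*T=0.$$
Restriction to $\ker\varphi$ gives $z_0^*=0$. Then $y_0^*(u)=0$, and so $y_0^*=0$. Hence $P_z$ is thick, and has an interior point if it spans.

Only the Proposition remains to be proved.

**2.4 The countable case.** Let $S$ be a non-empty countable total set. List the open balls with centers in $S$ and radii $1,\frac12,\frac13,\dots$ as $O_1,O_2,\dots$, and put $O_0=\mathcal Z$.

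For finite-dimensional $F$, the set $P+F$ is of the first category. Indeed, an interior point $v$ of some $P+nB_F$ would give $P+F+\mathbb Rv=\mathcal Z$. We may therefore choose successively
$$c_n\in O_n,\qquad \pm c_n\notin P+\operatorname{span}\{c_i:i<n\}.$$
Inspection of the last non-zero coefficient shows that no non-trivial finite combination of the $c_n$ lies in $P$.

Choose $\varepsilon_0=1,\varepsilon_1,\dots>0$ inductively, as follows. Once $\varepsilon_0,\dots,\varepsilon_n$ are fixed, the compact set
$$\Big\{\sum_{i\le n}a_i\varepsilon_ic_i:\ \max_{i\le n}|a_i|=1\Big\}$$
is at distance at least $d_n$ from $P$, for some $0<d_n\le1$. For $n\ge1$ we require $|\varepsilon_nc_n|\le2^{-n-1}\min_{i<n}d_i$.

The map $Ta=\sum a_n\varepsilon_nc_n$ is continuous on $\ell_2$, by dominated convergence. Given $a\ne0$, scale it so that $\max|a_i|=|a_n|=1$. The terms after the $n$-th have total size less than $d_n$, so $Ta\notin P$. Take $\varphi(a)=a_0$. The closure of $T(\ker\varphi)$ contains $S$, and (2) follows.

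**2.5 The uncountable case.** Let $S$ be a total set of least cardinality $\kappa>\aleph_0$. List the corresponding balls as $O_\alpha$, $1\le\alpha<\kappa$, and put $O_0=\mathcal Z$.

(a) *A triangular system.* Let $V_k=\{z:|z|\le1/k\}$, and let $p_k$ be the gauge of $V_k$, so that $p_k\le p_{k+1}$. Put $\|\mu\|_k=\sup_{V_k}|\mu|$. The cones $P_k^*=\{\mu\in P^*:\|\mu\|_k<\infty\}$ increase to $P^*$, and
$$|\mu(z)|\le\|\mu\|_k\,p_k(z)\qquad(\mu\in P_k^*).$$

For $\alpha<\kappa$, let $k(\alpha)$ be the least $k$ for which no set of cardinality at most $\operatorname{card}\alpha+\aleph_0$ is total for $P_k^*$. Such a $k$ exists, since otherwise a countable union of these sets would be total for $P^*$. The function $k(\alpha)$ is non-decreasing.

Suppose $c_\beta$ has been chosen for $\beta<\alpha$. Let $Q_\alpha$ consist of the members of $P^*_{k(\alpha)}$ vanishing at all these vectors, and let
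$$K_\alpha=\{z:\mu(z)\ge0\text{ for all }\mu\in Q_\alpha\}.$$
This closed cone has no interior point $v$, for otherwise $v$ and the $c_\beta$ would together be total for $P^*_{k(\alpha)}$. Choose $c_\alpha\in O_\alpha$ outside $K_\alpha\cup(-K_\alpha)$. There are then $\mu_\alpha^+,\mu_\alpha^-\in Q_\alpha$ with $\mu_\alpha^\pm(c_\alpha)=\pm1$.

Let $m_\alpha$ be a positive integer exceeding $p_{k(\alpha)}(c_\alpha)$ and both numbers $\|\mu_\alpha^\pm\|_{k(\alpha)}$. Since $k(\alpha)$ is non-decreasing,

$$\mu_\alpha^\pm(c_\beta)=0\quad(\beta<\alpha),\qquad |\mu_\alpha^\pm(c_\beta)|\le m_\alpha m_\beta\quad(\beta>\alpha). \tag{3}$$

(b) *The decision space.*³ For a real family $a=(a_\alpha)_{\alpha<\kappa}$ put
$$\nu(a)=\sum_\alpha\big(m_\alpha|a_\alpha|+|a_\alpha c_\alpha|\big).$$
The families with $\nu(a)<\infty$ form an F-space under $\nu$. For such a family, and integers $n\ge0$, $j\ge1$, define
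$$\tau_n(a)=\inf\Big\{\nu(a1_{\kappa\setminus J}):\ J\text{ finite},\ \sum_{\alpha\in J}m_\alpha\le n\Big\},\qquad q_j(a)=\sup_{n\ge0}2^{jn}\tau_n(a).$$
We have $\tau_0=\nu$, $\tau_{n+1}\le\tau_n$, and $\tau_{2n}(a+b)\le\tau_n(a)+\tau_n(b)$. Hence

$$q_j(a+b)\le2^j\big(q_{2j}(a)+q_{2j}(b)\big). \tag{4}$$

Let $\mathcal X$ consist of the families for which every $q_j$ is finite. It is balanced and closed under addition, so it is a linear space. The sets $U_j=\{a\in\mathcal X:q_j(a)\le1/j\}$ are balanced and decreasing, and by (4), $U_i+U_i\subseteq U_j$ for large $i$. They are absorbing, since for $|t|\le1$
$$2^{jn}\tau_n(ta)\le\min\{2^{jn}\nu(ta),\ 2^{-n}q_{j+1}(a)\},$$
and the right side tends to zero uniformly in $n$ as $t\to0$. Thus they define a metrizable linear topology finer than that of $\nu$.

This topology is complete. A Cauchy sequence $a^{(i)}$ has a $\nu$-limit $a$. Since $|\tau_n(a)-\tau_n(b)|\le\nu(a-b)$, each $q_j$ is lower semicontinuous for $\nu$. Therefore $q_j(a-a^{(i)})\to0$ for every $j$, and $a\in\mathcal X$ by (4).

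(c) *The operator.* Put $Ta=\sum a_\alpha c_\alpha$ and $\varphi(a)=a_0$. Both are continuous, being bounded by $\nu$. As before, the closure of $T(\ker\varphi)$ contains $S$.

Suppose $Ta\in P$, and write $b_\alpha=m_\alpha|a_\alpha|$. Both numbers $\mu_\alpha^\pm(Ta)$ are non-negative, so (3) gives

$$b_\alpha\le m_\alpha^2\sum_{\beta>\alpha}b_\beta. \tag{5}$$

Let $J$ be finite, with $\sum_Jm_\alpha\le n$. Start from $\sum_{\beta\notin J}b_\beta$ and restore the terms indexed by $J$, in decreasing order of index. By (5), restoring $b_\alpha$ multiplies the sum by at most $1+m_\alpha^2\le3^{m_\alpha}$. Taking the infimum over $J$, we find
$$\sum_\alpha b_\alpha\le3^n\tau_n(a)\le(3/4)^nq_2(a).$$
As $n$ is arbitrary, $a=0$. This proves the Proposition and Theorem 1. ∎

## 3. A Theorem on Orlicz Spaces.

**3.1** Let $\Phi$ be an N-function: it is convex on $[0,\infty)$, finite, and positive except at $0$, and $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Let $\Omega$ be either $[0,1]$ with Lebesgue measure or $\mathbb N$ with counting measure. Put $I=[1,\infty)$ in the first case and $I=(0,1]$ in the second.

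Write $\rho(z)=\int_\Omega\Phi(|z|)$, where the bars now denote absolute value. The Orlicz space $L^\Phi$ is the Banach lattice with unit ball $B=\{z:\rho(z)\le1\}$. Its positive orthant is denoted by $P$. The following condition says that the lower Matuszewska–Orlicz index of $\Phi$ on $I$ is infinite.

(G) For every $p>1$ the function $\Phi(t)/t^p$ is almost increasing on $I$; that is, for some $C_p\ge1$,
$$\Phi(t)/t^p\le C_p\,\Phi(u)/u^p\qquad(t\le u\text{ in }I).$$

It is satisfied by $e^{t^2}-1$ when $\Omega=[0,1]$, which gives the sub-Gaussian random variables. When $\Omega=\mathbb N$, it is satisfied by an N-function equal to $e^{-1/t}$ near zero, which gives the sequence space of 1.1.

For $0<s\le1$, a set $D$ is *$s$-convex* if $\lambda D+\lambda'D\subseteq D$ whenever $\lambda,\lambda'\ge0$ and $\lambda^s+\lambda'^s\le1$. A space is *locally pseudoconvex* if its origin has a base of neighborhoods each of which is $s$-convex for some $s$. Locally convex spaces and locally bounded spaces are of this kind. We call $g$ *closed* if $\{(x,z):x\in X,\ z\le g(x)\}$ is closed in $\mathcal X\times\mathcal Z$, as it is when $X$ is closed and $g$ is continuous.

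**Theorem 2.** *Let $\mathcal Y=\mathbb R$ and $\mathcal Z=L^\Phi$, with their usual orders. The following are equivalent.*

(a) *Every concave program on a locally pseudoconvex F-space, with $g$ closed and satisfying* (R), *has a saddle-point at each solution.*

(b) *Every linear program on a Banach space satisfying* (R) *has a saddle-point at each solution.*

(c) *$\Phi$ satisfies* (G).

**3.2** We use the following standard facts ([8]; [9], Chapter 4). Let $\Psi$ be the conjugate N-function, and let $E^\Phi$ be the closure in $L^\Phi$ of the bounded functions with support of finite measure. Under integration, $(E^\Phi)^*=L^\Psi$ and $(E^\Psi)^*=L^\Phi$. The norm of a function acting as a functional lies between its own norm and twice that norm. If $\Psi(2t)/\Psi(t)$ is bounded on $I$, the norm of $L^\Psi$ is absolutely continuous.

Also $u\le\Phi^{-1}(u)\Psi^{-1}(u)\le2u$. Hence, for conjugate exponents $p,q$, the function $\Phi(t)/t^p$ is almost increasing on $I$ exactly when $\Psi(t)/t^q$ is almost decreasing there. (Moving the finite endpoint of $I$ affects neither property.) So (G) is equivalent to

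(G′) for every $q>1$, $\Psi(t)/t^q$ is almost decreasing on $I$.

**3.3 Lemma 3.** *Assume* (G). *Let $D\subseteq L^\Phi$ be $s$-convex, with $0\in D$, $D-P\subseteq D$, and $\bigcup_n nD$ dense. Then $\overline D$ is a neighborhood of $0$.*

*Proof.* Normalize so that $\Phi(1)=1$. If $\Omega=\mathbb N$, members of $B$ then have all values in $[-1,1]$. If $\Omega=[0,1]$, replace $\Phi$ by $t^2+(\Phi(t)-1)^+$, which lies between $\Phi$ and $(1+C_2)\Phi$ on $I$. This preserves the space, its topology and (G), and makes the inequality for $p=2$ valid on all of $(0,\infty)$.

(a) *For every $\varepsilon>0$ there is an integer $r\ge2$ such that*

$$\{z:\rho(z)\le1/r\}\subseteq rD+\varepsilon B. \tag{6}$$

Otherwise there are $y_j\notin2^jD+\varepsilon B$ with $\rho(y_j)\le2^{-j}$, $j\ge1$. The function $u=\sup_j|y_j|$ has $\rho(u)\le1$, so $u\in2^jD+\varepsilon B$ for large $j$. Since $y_j\le u$, the same is true of $y_j$, a contradiction.

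(b) *The case $s=1$.* Suppose the conclusion false. Separation gives functionals $\mu_k$ of norm one with $\sup_D\mu_k\to0$. They are non-negative because $-P\subseteq D$. By density, $\limsup\mu_k(z)\le0$ for every $z$, and hence $\mu_k(z)\to0$.

For a functional $\mu$ and $0<\delta\le1$ put
$$h(\mu,\delta)=\sup\{\mu(z):\rho(z)\le\delta\}.$$
Then $h(\mu,1)=\|\mu\|$ and $|h(\mu,\delta)-h(\mu',\delta)|\le\|\mu-\mu'\|$. By (6),

$$h(\mu,1/r)\le r\sup\nolimits_D\mu+\varepsilon\|\mu\|. \tag{7}$$

We first approximate the $\mu_k$ by disjoint functions. Let $v_k\ge0$ in $L^\Psi$ represent $\mu_k$ on $E^\Phi$. For $0\le z\in B$, take truncations $z_n\uparrow z$ in $E^\Phi$. Since $\rho(z-z_n)\to0$,
$$0\le\mu_k(z)-\int v_kz=\lim_n\mu_k(z-z_n)\le h(\mu_k,\delta)$$
for every $\delta$. As $\varepsilon$ in (7) is arbitrary, $\|\mu_k-v_k\|\to0$. Moreover $\int_Av_k\to0$ for each set $A$ of finite measure, and by (G′) the norm of $L^\Psi$ is absolutely continuous. After passing to a subsequence we therefore have⁴ disjoint sets $A_k$ such that $w_k=v_k1_{A_k}$ satisfies $\|\mu_k-w_k\|\to0$. By a further diagonal selection,
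$$H(N)=\lim_kh(w_k,1/N)$$
exists for every positive integer $N$. We have $H(1)=1$.

Fix $\varepsilon=\frac14$ and the corresponding $r$. Let $W=w_{k+1}+\dots+w_{k+N}$. By disjointness,
$$h(W,1/r)\ge\sum_{i=1}^Nh\big(w_{k+i},1/(rN)\big).$$
For $z\in B$ put $\delta_i=\rho(z1_{A_{k+i}})$, so that $\sum\delta_i\le1$. Convexity gives $\rho\big(z1_{A_{k+i}}/(1+N\delta_i)\big)\le1/N$, whence
$$\|W\|\le2N\max_ih(w_{k+i},1/N).$$
Apply (7) to $\mu_{k+1}+\dots+\mu_{k+N}$ and let $k\to\infty$. The result is $H(rN)\le\frac12H(N)$, so

$$H(r^j)\le2^{-j}\qquad(j\ge1). \tag{8}$$

On the other hand, let $z\in B$ be supported in $A_k$, and let $0<\lambda\le1$. On $\mathbb N$, (G) gives $\rho(\lambda z)\le C_p\lambda^p$. On $[0,1]$ the same bound holds after adding the measure of $A_k$, which tends to zero. It follows that
$$H(N)\ge(2C_pN)^{-1/p}.$$
If $r^{1/p}<2$, this contradicts (8) for large $j$.

(c) *The general case.* Apply (b) to $\operatorname{conv}(D\cap B)-P$. For some $K>0$ we get

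$$B\subseteq K\operatorname{conv}(D\cap B)-P+\tfrac14B. \tag{9}$$

We bound the number of terms in the convex combinations by Maurey's sampling method [13], applied to $\rho$ in place of the norm.

Let $\xi_1,\dots,\xi_N$ be real numbers, not all zero, and of modulus at most one if $\Omega=\mathbb N$. Let $e_i$ be independent random signs, and put
$$Q=\Big(N^{-1}\sum\xi_i^2\Big)^{1/2},\qquad R=N^{-1}\Big|\sum e_i\xi_i\Big|.$$
Since $R\le Q$ and $\mathbb ER^2=Q^2/N$, we have $\mathbb E\Phi(R/2)\le C_2\Phi(Q/2)/N$. The terms with $|\xi_i|\ge Q/2$ carry at least three quarters of $\sum\xi_i^2$, so $3N\Phi(Q/2)\le C_2\sum\Phi(|\xi_i|)$. Combining these inequalities and integrating, we obtain

$$\mathbb E\,\rho\Big(\frac1{2N}\sum e_iz_i\Big)\le\frac{C_2^2}N\qquad(z_1,\dots,z_N\in B). \tag{10}$$

Take $r$ from (6) for $\varepsilon=1/(16K)$, and fix $N\ge rC_2^2$. Any $z\in\operatorname{conv}(D\cap B)$ is the mean of a finitely-valued random element of $D\cap B$. Let $d_i,d_i'$ be independent copies of it, and let $\bar d=N^{-1}\sum_{i\le N}d_i$. By Jensen's inequality, symmetry and (10),
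$$\mathbb E\,\rho\Big(\frac{z-\bar d}4\Big)\le\mathbb E\,\rho\Big(\frac1{2N}\sum e_i\frac{d_i'-d_i}2\Big)\le\frac1r.$$
Since $\bar d\in N^{1/s}D$, (6) gives $z\in N^{1/s}D+4rD+4\varepsilon B$. By (9) and $s$-convexity, $B\subseteq nD+\frac12B$ for some $n$. Iteration gives
$$B\subseteq n(1-2^{-s})^{-1/s}D+2^{-j}B$$
for every $j$, which proves the lemma. ∎

**3.4 Proof that (c) implies (a).** We show the following.

(∗) *Assume* (G). *Let $g$ be a closed concave map into $L^\Phi$, defined on a convex subset $X$ of a locally pseudoconvex F-space. If $g$ satisfies* (R) *and has a feasible point, then $0$ is interior to $g(X)-P$.*

Translate the feasible point to the origin. Choose $s_k$-convex neighborhoods $U_k$ of $0$ in $\mathcal X$, with $U_k$ contained in the ball of radius $2^{-k}$. Since $g$ is concave and $g(0)\ge0$, the set $D_k=g(X\cap U_k)-P$ is $s_k$-convex and $\bigcup_nnD_k=C(g)$. This convex cone is dense, by (R) and the Hahn–Banach theorem. Lemma 3 gives $0<\eta_k\le1$ with $\eta_kB\subseteq\overline{D_k}$.

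Given $z\in\frac12\eta_1B$, choose successively $d_k\in D_k$ such that
$$z-\sum_{i\le k}2^{-i}d_i\in2^{-k-1}\eta_{k+1}B.$$
Let $d_k\le g(x_k)$ with $x_k\in X\cap U_k$. The series $\sum2^{-i}x_i$ converges to some $x$. Its partial sums lie in $X$ and satisfy
$$g\Big(\sum_{i\le k}2^{-i}x_i\Big)\ge\sum_{i\le k}2^{-i}d_i.$$
As $g$ is closed, $x\in X$ and $g(x)\ge z$. This proves (∗).

Thus $C(g)=L^\Phi$. Lemma 1 now gives (a), because non-negative linear functionals on a Banach lattice are continuous. Plainly (a) implies (b).

**3.5 Proof that (b) implies (c).** Suppose (G) fails. Then for some $q>1$ the function $\Psi(t)/t^q$ is not almost decreasing on $I$.

(a) We construct non-negative simple functions $w_k$, $k\ge1$, with disjoint supports $A_k$ of finite measure, for which $\theta_k(t)=\int\Psi(tw_k)$ satisfies

$$\theta_k(1)\ge1,\qquad\theta_k(\lambda t)\le2(4\lambda)^q\theta_k(t)+2^{-k}\qquad(0<\lambda,t\le1). \tag{11}$$

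The device of averaging dilations of $\Psi$ is that of Lindenstrauss and Tzafriri ([9], Section 4.a).

Put $b_l=2^{-ql}\Psi(2^l)$ for integers $l$. Fix $k$, and let $N=k+1$. For any $M\ge N2^{qN}$ there are $i<j$ with $b_j\ge Mb_i$. When $\Omega=[0,1]$ we can take $i\ge0$. When $\Omega=\mathbb N$ we can take $j$ as far negative as we please. Define
$$\theta(t)=\gamma\sum_{l=i+1}^{j+N}2^{-ql}\Psi(2^lt),$$
with $\gamma$ chosen so that $\theta(1)=1$. In particular $\gamma\le1/b_j$. We have
$$\theta(2^{-n})=\gamma2^{-qn}S_n,\qquad S_n=\sum_{l=i+1-n}^{j+N-n}b_l.$$
For $0\le n\le n'\le N$ we have $S_n\ge b_j$ and, since $\Psi$ is increasing,
$$S_{n'}\le S_n+N2^{qN}b_i\le2S_n.$$

Suppose $\lambda t>2^{-N}$. If $\lambda<\frac14$, round $t$ down and $\lambda t$ up to powers of two; the last inequality gives $\theta(\lambda t)\le2(4\lambda)^q\theta(t)$. If $\lambda\ge\frac14$, this bound follows from monotonicity. When $\lambda t\le2^{-N}$, convexity gives $\theta(\lambda t)\le2^{-N}$.

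On $[0,1]$, let $w_k$ equal $2^l$ on a set of measure $\gamma2^{-ql}$, for $i<l\le j+N$. Then $\theta_k=\theta$. The support has measure at most $\gamma2^{-qi}\le1/(M\Psi(1))$. This is below $2^{-k}$ for large $M$, so the supports can be made disjoint.

On $\mathbb N$, round these measures up to integers. For $t\le1$ this increases $\theta(t)$ by at most $\sum_{l\le j+N}\Psi(2^l)\le2\Psi(2^{j+N})$, which is below $2^{-N}$ for suitable $j$. In both cases (11) holds.

(b) Let $\mathcal X_0$ be the Banach space of those $z\in L^\Phi$ for which the norm
$$\|z\|+\sup_k4^k\Big|\int w_kz\Big|$$
is finite. We claim that it is dense in $L^\Phi$.

Fix $z\in B$, and let $\beta_n$ be the norm of the functional $w\mapsto\int wz$ on $\operatorname{span}\{w_k:k\ge n\}\subseteq E^\Psi$. If $w=\sum t_kw_k$ lies in the unit ball of this span, then $\sum\theta_k(|t_k|)\le1$, and so every $|t_k|\le1$. Young's inequality and (11) give, for $0<\lambda\le1$,
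$$\lambda\beta_n\le\rho\big(z1_{\bigcup_{k\ge n}A_k}\big)+2(4\lambda)^q+2^{1-n}.$$
Let first $n\to\infty$ and then $\lambda\to0$. Since $q>1$, we find $\beta_n\to0$.

Extending the functional to $E^\Psi$, we obtain $y_n\in L^\Phi$ with $\|y_n\|\le\beta_n$ and $\int w_k(z-y_n)=0$ for $k\ge n$. Thus $z-y_n\in\mathcal X_0$, and the claim follows.

(c) Since $\theta_k(1)\ge1$, there are $u_k\ge0$ with $\|u_k\|\le2$ and $\int w_ku_k\ge1$. Put $u=\sum2^{-k}u_k$, and consider on $\mathcal X_0\times\mathbb R$ the linear program
$$f(z,t)=t,\qquad g(z,t)=z-tu.$$
It satisfies (R), by density. A feasible point with $t>0$ would have $\int w_kz\ge2^{-k}t$ for all $k$, which is impossible in $\mathcal X_0$. So the origin is a solution. But (1) makes $z_0^*$ vanish on $\mathcal X_0$, whence $z_0^*=0$ and $y_0^*=0$. Statement (b) of Theorem 2 therefore fails, and the theorem is proved. ∎

## 4. Applications.

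**4.1** In [7] it was inferred from the spaces $\ell_p$, $p<1$, that local convexity is unnecessary. For lattices, Theorem 1 gives the opposite conclusion. Let $\mathcal Z$ be an F-space which is a locally solid vector lattice, and suppose that statement (b) of Theorem 1 holds for real objectives. The orthant then has an interior point $u$, and the interval $[-u,u]$ is a bounded convex neighborhood of zero. So $\mathcal Z$ is normable and, by Kakutani's representation theorem, lattice isomorphic to a space $C(K)$.

We do not know whether local convexity is still forced when only locally pseudoconvex decision spaces are admitted.

**4.2** The orthant of $L^\Phi$ has no interior point $u$, since multiples of $u$ would have to dominate every element. On $[0,1]$, $u$ is bounded on a set of positive measure, and that set supports an unbounded member of $L^\Phi$. On $\mathbb N$, $u$ tends to zero, and we may place the values $2^{-k}$ at distinct coordinates where $u<4^{-k}$. On $\mathbb N$ the orthant is not sequentially normally compact either, because the coordinate functionals have equal norms and tend weak* to zero.

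Now assume (G). By Theorem 1, some linear program on an F-space, with constraint in $L^\Phi$, satisfies (R) and has a solution without a saddle-point. By Theorem 2, its decision space cannot be locally pseudoconvex. So the space constructed in 2.5 cannot in general be replaced by a Banach, Fréchet or quasi-Banach space.

It also follows, from 2.4, that $L^\Phi$ has no countable total set. In particular its orthant has no quasi-interior point, that is, no point at which every non-null member of $P^*$ is positive. For the same reason, (R) can hold in these spaces only when $g(X)$ is non-separable.

**4.3** Both interiority assumptions can be removed together. *Let $\mathcal Y$ and $\mathcal Z$ be Orlicz spaces as in 3.1, each satisfying* (G). *Let $X$ be a closed convex subset of a locally pseudoconvex F-space, and let $f,g$ be continuous and concave. If* (R) *holds, there is a saddle-point at each solution.*

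Indeed, consider $f-f(x_0)$ on the closed feasible set. As $x_0$ is a solution, the conclusion of (∗) is false for this map, so the map must violate (R). Hence $x_0$ maximizes $y_0^*f$ over the feasible set, for some non-null $y_0^*\in P_y^*$. Theorem 2 supplies $z_0^*$.

For example, let $Y_1,\dots,Y_n$ be closed convex production sets in such a space. Apply the argument to addition on $Y_1\times\dots\times Y_n$. Every efficient point of $Y_1+\dots+Y_n$ then maximizes a non-null, non-negative, continuous price functional, whether or not the sum is closed. We do not assert that this functional is given by an integral.

**4.4** Finally, take $P=\{0\}$ in the Proposition and consider $T(\ker\varphi)$. We find that *every infinite-dimensional Banach space has a proper dense subspace which is an F-space in a finer topology.* If the finer topology is required to be that of a Banach space, the assertion is equivalent to a positive answer to the separable quotient problem [15]. According to the recent preprint [11], that problem is independent of ZFC, relative to the consistency of a measurable cardinal. The construction in 2.5 uses no axiom beyond ZFC.

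## FOOTNOTES

1/ Since $x_0$ is feasible, (1) implies $z_0^*[g(x_0)]=0$. It is therefore equivalent to the usual pair of saddle-point inequalities.

2/ This condition is usually named after Karlin. It is $(R''_C)$ of [7], section 2.3, where it is shown that, for closed spanning cones in F-spaces, admitting discontinuous functionals makes no difference.

3/ This is an approximation space in the spirit of Pietsch [12], with weighted terms and with decay faster than every geometric rate.

4/ This is the usual Kadec–Pełczyński selection. On $\mathbb N$, the $v_k$ tend to zero coordinatewise and each is the norm limit of its finite sections, so successive finite blocks will do. On $[0,1]$, choose $\eta_k\to0$ such that the measures of $B_k=\{v_k>\eta_k\}$ tend to zero. Thin the sequence so that the restriction of $v_k$ to $\bigcup_{l>k}B_l$ has norm at most $1/k$, and put $A_k=B_k\setminus\bigcup_{l>k}B_l$.
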